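# The Limits of Pruning and Adversarial Training for Nearest Neighbors under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor classifiers are commonly defended against adversarial examples by editing the training set, and pruning is known to be optimally robust in the large sample limit. We ask what the best possible edit achieves with finitely many samples. We consider Euclidean attacks on data made of a signal of norm about $s\ge1$ plus independent Gaussian noise, with variance at most one in each direction and effective dimension $d$.

We prove a lower bound for the majority vote after any procedure that deletes, relabels or duplicates points, or moves them by at most $s$, provided copies of a point share a label. When $s\le c\sqrt d$, it shows that edited 1-nearest neighbor needs $e^{\Omega(d)}$ samples to beat a constant classifier by a fixed amount at radius $s/2$. For two spherical Gaussians we prove matching upper bounds. If $s$ is a large constant and $d^{C}\le n\le e^d$, the best edited vote needs $\Theta(d^{3/2}/\log^2 n+d/\log n)$ neighbors at that radius. The best pruned rule that also uses the neighbors' distances needs $\Theta(d/\log n)$. These upper bounds use a pruning that knows the signal direction. No pruning is needed when $s\ge C\sqrt{\log n}$.

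## 1 Introduction

An adversarial example is a small perturbation of a test input that changes a classifier's prediction. Wang, Jha and Chaudhuri [1] separated three causes of this vulnerability: the distribution, the sample size and the algorithm. They showed that nearest neighbors with fixed $k$ is asymptotically non-robust under label noise. As a remedy they proposed running 1-nearest neighbor on a well-separated subset of the sample, and proved this asymptotically optimal for suitably regular noiseless distributions. Their experiments compare it with adversarial training, which adds perturbed copies of the training points.

Both defenses edit the training set and leave the prediction rule alone. The finite sample guarantee in [1] requires a training point near most test points, which is very demanding in high dimension. Could a better edit, or a better analysis, avoid this cost? If not, how many neighbors are needed?

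We answer these questions for data with Gaussian noise. Our lower bounds cover all edits at once, including edits chosen with full knowledge of the distribution. For a mixture of two Gaussians they are tight up to constants, over a wide range of dimensions, separations, sample sizes and values of $k$. This distribution has a robust linear classifier that is easy to learn, so the vulnerability is algorithmic in the sense of [1].

There turn out to be two obstructions. Take constant separation and polynomially many samples, and ignore logarithms. First, training points are nearly orthogonal, so an attacker can control the distances to about $d$ of them independently. This defeats any pruned rule that looks at fewer than about $d$ neighbors. Second, a majority vote is decided by the neighbors close to its cutoff, which form only a $1/\sqrt d$ fraction of the total. The vote therefore needs about $d^{3/2}$ neighbors. Editing cannot remove the extra factor, but averaging the neighbors' squared distances does.

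**Related Work.** The conference version of [1] shows that $k=\Omega(\sqrt{dn\log n})$ recovers the robustness of the Bayes classifier as $n\to\infty$. Yang et al. [2] develop pruning into a general defense, and Bhattacharjee and Chaudhuri [3] prove it consistent for general distributions, with arbitrarily small slack in the radius. Positive results for separated classes appear in [4, 5]. These works do not bound what an arbitrary edit can achieve.

On the negative side, Amsaleg et al. [6] show that neighbor ranks become easier to manipulate as intrinsic dimension grows. The works [2, 7] compute attacks on a given training set by quadratic programming. The lower bounds of [8, 9, 10] concern all learners and come from uncertainty about the distribution. For two Gaussians and Euclidean attacks, a number of samples linear in $d$ suffices [9]. Our lower bounds persist when the distribution is known. We know of no earlier finite sample bound that covers all edits, or that separates voting from distance averaging by a power of $d$ in robustness.

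Two ideas in our proofs are borrowed. Lemma A.3 is a version of the dual certificate of Candès and Tao [11]. Lemma A.4 adapts Nazarov's argument for the Gaussian surface area of polytopes, presented in [12].

## 2 The Setting

### 2.1 Threat Model and Robustness

Labels are $\pm1$, and $|\cdot|$ is the Euclidean norm. The adversary knows the classifier $f$ and perturbs only the test input. The robustness radius is $\rho(f,x)=\inf\{|x'-x|:f(x')\ne f(x)\}$. We use the performance measures of the two versions of [1].

**Definition 2.1 (R-accuracy and Astuteness).** If $g$ is the Bayes classifier, then
$$\mathrm{Racc}(f,r)=\Pr\big(f(X)=g(X),\ \rho(f,X)\ge r\big),\qquad \mathrm{Ast}(f,r)=\Pr\big(f(X)=Y,\ \rho(f,X)\ge r\big).$$

The best constant classifier has astuteness $\pi=\max_y\Pr(Y=y)$.

### 2.2 Data Distributions

**Definition 2.2 ($(s,d)$-distribution).** Let $s\ge1$. The pair $(X,Y)$ has an $(s,d)$-distribution if $X=U+Z$, where:

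- $\Pr(|U|>s+t)\le2e^{-t^2/2}$ for all $t\ge0$;
- $Z\sim N(0,\Sigma)$ is independent of $(U,Y)$, with $\|\Sigma\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma^2=d>0$.

The ambient dimension and the law of $(U,Y)$ are otherwise arbitrary. One example is any labeled distribution on a ball of radius $s$ about the origin of $\mathbb R^d$, with standard Gaussian noise added.

Our main example is the mixture $D_s$ on $\mathbb R^{d+1}$, where $Y$ is uniform and $X\sim N(sYe_0,I)$ given $Y$. Here $U$ is the component along $e_0$, and $Z$ consists of the other $d$ coordinates. The Bayes classifier is $\operatorname{sign}\langle x,e_0\rangle$. Its R-accuracy at radius $s/2$ tends to one as $s$ grows.

### 2.3 Edited Nearest Neighbor Classifiers

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample, with $n\ge3$.

**Definition 2.3 (Edit).** An edit is a finite multiset of labeled *prototypes*. Each prototype is assigned a *parent* $X_i$ at distance at most $s$. Prototypes with the same parent have the same label, which need not be $Y_i$. The edit has *multiplicity* $q\in\{1,2,\dots,\infty\}$ if no parent has more than $q$ prototypes. A *pruning* is a subset of the training points, with arbitrary labels, so it has $q=1$.

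An editing procedure may use any information that is independent of the test example, including the distribution itself. The definition covers the pruning algorithms of [1, 2, 3]. It also covers adversarial training with any attack of radius at most $s$ and any number of copies.

**Definition 2.4 (Prediction Rules).** For odd $k$ and at least $k$ prototypes, the *$k$-vote* outputs the majority label of the $k$ nearest prototypes. A *$k$-distance rule* outputs an arbitrary function of the identities of, and distances to, the $k$ nearest prototypes of each label (all of them if there are fewer than $k$).

Ties are broken by a fixed ordering. The function in a distance rule may be chosen together with the edit. Weighted nearest neighbors and kernel rules restricted to $k$ neighbors are distance rules.

## 3 Limits on the Robustness of Edited Nearest Neighbors

Our bounds use the quantities
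$$M=s+\sqrt{\log n},\qquad W=sM,\qquad \ell=\sqrt{\log\frac{e\,n\min(q,k)}{k}},\qquad \theta=\min\Big(1,\frac{\ell W}{\sqrt d}\Big).$$
When there are at least $k$ prototypes, $1\le\ell\le\sqrt{\log(en)}$. The two critical radii are
$$r_{\rm dist}=W\sqrt{k/d},\qquad r_{\rm vote}=W\sqrt{k\theta/d}.$$

**Majority Votes.** Our first result says that beyond a constant multiple of $r_{\rm vote}$, no edit makes the vote appreciably better than a constant classifier.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For any $(s,d)$-distribution and any editing procedure of multiplicity $q$, the resulting $k$-vote $f$ satisfies*
$$\mathbb E\,\mathrm{Ast}(f,r)\le\pi+\epsilon\qquad\text{whenever } C\,r_{\rm vote}\le r\le s.$$

**Distance Rules.** The next result limits every other way of using the neighbors.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For any $(s,d)$-distribution, any pruning procedure and any $k$-distance rule $f$,*
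$$\mathbb E\,\mathrm{Ast}(f,r)\le\pi+\epsilon\qquad\text{whenever } C\,r_{\rm dist}\le r\le s.$$

If $M\le2\sqrt{cd/k}$, then $r_{\rm vote}\le r_{\rm dist}\le2\sqrt c\,s$. This gives a lower bound on the sample size.

**Corollary 3.3.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, if $ks^2\le cd$ and $n\le e^{cd/k}$, every classifier in Theorems 3.1 and 3.2 has expected astuteness at most $\pi+\epsilon$ at radius $s/2$.*

We add three observations. First, R-accuracy and astuteness differ by at most the Bayes error. If $U$ takes values in $\ker\Sigma$, then $g(X)$ is a function of $U$, and we may apply the theorems with $g(X)$ in place of $Y$. In particular, on $D_s$ they bound the expected R-accuracy by $1/2+\epsilon$.

Second, label noise plays no role. Modify $D_s$ so that $Y\langle X,e_0\rangle$ is uniform on $[0.9s,s]$. The classes are now separated, and the algorithm of [1] has R-accuracy tending to one at radius $s/2$. For $s\le c\sqrt d$, Corollary 3.3 shows that every edited 1-nearest neighbor classifier needs $e^{\Omega(d)}$ samples to get there.

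Third, copies of a point must share a label for Theorem 3.1 to hold. On $D_s$, take a training point $(u,z)$ with $|u|<s$. For small $t>0$, the prototypes $(\pm t,z)$ with labels $\pm1$ are within $s$ of it, and their 1-vote is the Bayes classifier.

## 4 Nearest Neighbor Classifiers that Attain the Limits

### 4.1 Algorithm

A $(2k-1)$-vote compares the $k$-th smallest distance in one class with the $k$-th smallest in the other. The *$k$-mean rule* instead compares the averages of the $k$ smallest squared distances, and outputs the label with the smaller average. It outputs a constant if a class has fewer than $k$ prototypes. This is a $k$-distance rule. The statistic is not new: it is the squared distance to a measure of [13], computed for each class.

We use the following training sets on $D_s$. The second option uses $e_0$, which the lower bounds permit.

**Algorithm 1** (choice of prototypes, with accuracy parameter $\epsilon$)

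- **Option (a).** Keep all $N=n$ training points.
- **Option (b).** Set $\gamma=(\epsilon/96)^2$ and $N=\lfloor n^\gamma\rfloor$. Keep the first $N$ points with $Y_i\langle X_i,e_0\rangle\ge M$. If fewer than $N$ qualify, keep the whole sample.

### 4.2 Performance Guarantees

In the next theorem, $r_{\rm vote}$ is computed with $q=1$.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Consider $D_s$ with*
$$C\le s\le\sqrt d,\qquad Ck\le n\le e^d,\qquad 1\le r\le(1-\epsilon)s.$$
*Suppose that either $s\ge C\sqrt{\log n}$ and option (a) is used, or $n\ge(2k)^C$ and option (b) is used. Then the expected R-accuracy at radius $r$ is at least $1-\epsilon$:*

1. *for the $k$-vote, if $r\le r_{\rm vote}/C$;*
2. *for the $k$-mean rule, if $r\le r_{\rm dist}/C$.*

Together with Section 3, this determines the number of neighbors and of samples that robustness requires. Say that a method *succeeds* if its expected R-accuracy on $D_s$ at radius $s/2$ is at least $0.9$.

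**Corollary 4.2.** *There is an absolute constant $C_0$ such that the following hold for $C_0\le s\le\sqrt d$, with absolute implied constants.*

1. *Let $d^{C_0}\le n\le e^d$. The least $k$ for which some edited $k$-vote succeeds is*
$$\Theta\Big(\frac d{M^2}+\frac{d^{3/2}}{sM^3\sqrt{\log n}}\Big).$$
*The least $k$ for which some pruned $k$-distance rule succeeds is $\Theta(d/M^2)$.*
2. *Let $s\ge C_0\sqrt{\log d}$, and allow any $k$. The least $n$ for which some pruned vote succeeds is $\Theta(d/s^2+d^{3/2}/s^4)$. For pruned distance rules it is $\Theta(d/s^2)$. Both orders are attained without pruning.*

For constant $s$, part 1 gives the bounds in the abstract. Its lower bound allows unlimited adversarial training, while its upper bound uses none. Part 2 shows that for $C_0\sqrt{\log d}\le s\le d^{1/4}$, pruning saves only a constant factor in samples. Replacing the vote by the mean saves a factor of order $\sqrt d/s^2$.

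## A Proofs for the Lower Bounds in Section 3

The *score* of a prototype $P$ at $x$ is $v_P(x)=\langle x,P\rangle-|P|^2/2$. Since $|x-P|^2=|x|^2-2v_P(x)$, nearer prototypes have higher scores.

Draw $(U,Y)$, an independent copy $(U',Y')$, and one noise vector $Z$, all independently of each other and of the training procedure. Set $x=U+Z$ and $x'=U'+Z$. Throughout this appendix, $\eta=\epsilon^2/2$.

**Lemma A.1.** *Suppose that, with probability at least $1-4\eta$, there is $\delta$ with $|\delta|<r$ and $f(x+\delta)=f(x')$. Then $\mathbb E\,\mathrm{Ast}(f,r)\le\pi+\epsilon$.*

*Proof.* Let $a_y=\Pr(Y=y,\ f(x)=y,\ \rho(f,x)\ge r\mid f,Z)$, so $a_y\le\pi$. Consider the event that $Y\ne Y'$ and both test points are classified correctly with robustness radius at least $r$. It has conditional probability $2a_+a_-$, and it rules out such a $\delta$. Hence $\mathbb E\,a_+a_-\le\epsilon^2$, and
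$$\mathbb E(a_++a_-)\le\pi+\mathbb E\sqrt{a_+a_-}\le\pi+\epsilon.\qquad\square$$

Call a finite family of vectors $(V_i)$ *$(m,\lambda)$-regular* if, for every $\alpha$ with at most $4m$ nonzero entries,
$$\tfrac45\lambda|\alpha|^2\le\Big|\sum_i\alpha_iV_i\Big|^2\le\tfrac65\lambda|\alpha|^2.$$

**Lemma A.2.** *There are $K\ge2$ and $c>0$, depending only on $\epsilon$, such that the following hold with $w=KW$.*

*(a) With probability at least $1-\eta$, we have $\big||x|^2-|x'|^2\big|\le w$, and $|\langle x-x',P\rangle|\le w/2$ for every $P$ within distance $s$ of a training point.*

*(b) Let $m\ge1$ be an integer with $mM^2\le cd$. With probability at least $1-\eta$, the family $(X_1,\dots,X_n,x)$ is $(m,\operatorname{tr}\Sigma)$-regular and $(\Sigma^{1/2}X_i)_{i\le n}$ is $(m,d)$-regular.*

We will also use that $\operatorname{tr}\Sigma\ge d$ and $s^2\le w/2$.

*Proof.* Write $X_i=U_i+Z_i$. The tail bounds and a union bound give $K'=K'(\epsilon)$ such that, with probability at least $1-\eta/2$,
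$$|U|,\ |U'|,\ |\langle U-U',Z\rangle|\le K's,\qquad \max_i|U_i|\le K'M,\qquad \max_i|\langle U-U',Z_i\rangle|\le K'W.\tag{1}$$
Part (a) follows, because $x-x'=U-U'$ and $|x|^2-|x'|^2=|U|^2-|U'|^2+2\langle U-U',Z\rangle$.

In each family of (b), the vectors have the form $B_i+N_i$. The $N_i$ are i.i.d. $N(0,\Gamma)$, with $\Gamma=\Sigma$ or $\Sigma^2$, and $|B_i|\le K'M$ on the event (1). Let $\lambda=\operatorname{tr}\Gamma\ge d$. For a fixed unit vector $\alpha$, the sum $\sum\alpha_iN_i$ has law $N(0,\Gamma)$. By [14, Lemma 1], its squared norm is within $2\sqrt{\lambda t}+2t$ of $\lambda$ except with probability $2e^{-t}$. It is thus within $\lambda/50$ of $\lambda$ except with probability $2e^{-c_0\lambda}$, for an absolute $c_0>0$.

Take a $1/4$-net of the unit sphere of each maximal coordinate subspace of dimension at most $4m$. This needs at most $(9(n+1))^{4m}$ points in total. The norm of a quadratic form is at most twice its largest absolute value on such a net. We have $m\log n\le c\lambda$ and $\lambda\ge1/c$. For small $c$, a union bound therefore gives, with probability at least $1-\eta/4$,
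$$\Big|\,\big|\textstyle\sum\alpha_iN_i\big|-\sqrt\lambda\,\Big|\le\sqrt\lambda/25$$
for all unit $\alpha$ with at most $4m$ nonzero entries. For these $\alpha$ and small $c$, we also have $|\sum\alpha_iB_i|\le2\sqrt m\,K'M\le\sqrt\lambda/25$. Since $[0.92^2,1.08^2]\subset[4/5,6/5]$, regularity follows. $\square$

**Lemma A.3.** *Let $(V_i)$ be $(m,\lambda)$-regular with $m\ge1$. Let $|J|\le m$, and let $|b_i|\le B$ for $i\in J$. Then there is $\delta$ with*
$$\langle\delta,V_i\rangle=b_i\ \ (i\in J),\qquad |\langle\delta,V_i\rangle|\le B/4\ \ (i\notin J),\qquad |\delta|\le2B\sqrt{m/\lambda}.$$

*Proof.* Write the Gram matrix as $\lambda(I+E)$. Every principal submatrix of $E$ of size at most $4m$ has norm at most $1/5$.

Let $y^0$ be $b$ extended by zeros. Given $y^t$, let $I_t$ consist of $J$ and the $m$ indices outside $J$ where $Ey^t$ is largest in absolute value. If fewer than $m$ indices lie outside $J$, take them all. Decompose $Ey^t=-y^{t+1}+e^t$, with $y^{t+1}$ supported on $I_t$ and $e^t$ supported outside $I_t$.

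Each $y^t$ has at most $2m$ nonzero entries. Hence $|y^{t+1}|\le|y^t|/5$ and $\|e^t\|_\infty\le|y^{t+1}|/\sqrt m$. Also $|y^0|\le B\sqrt m$.

Set $y=\sum_ty^t$ and $\delta=\lambda^{-1}\sum_iy_iV_i$. The vector of inner products $\langle\delta,V_i\rangle$ is $(I+E)y=y^0+\sum_te^t$. The last sum vanishes on $J$, and its entries are at most $B\sum_{t\ge1}5^{-t}=B/4$ in absolute value. Finally, $|\delta|\le\sqrt{6/(5\lambda)}\sum_t|y^t|\le2B\sqrt{m/\lambda}$. $\square$

*Proof. (Of Theorem 3.1)* We identify the parents that matter to the vote at $x'$, show that there are few of them, and raise their prototypes' scores at $x$.

The hypothesis gives $k\theta M^2\le d/C^2$. Since $k\theta\ge\min(1,M/\sqrt d)$, it also gives $M\le C^{-2/3}\sqrt d$ when $C>1$. Put $m_0=32Kk\theta/\eta$ and $m=\lfloor m_0\rfloor$. For large $C$, we have $s\le\sqrt d/20$, and Lemma A.2(b) applies to $\max(m,1)$.

Let $\kappa=(k+1)/2$. If a label has fewer than $\kappa$ prototypes, then $f$ is constant and $\delta=0$ meets the condition of Lemma A.1. Otherwise, a label wins the vote whenever its $\kappa$-th highest score exceeds that of the other label.

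Let $y=f(x')$, and let $b$ be the $\kappa$-th highest score at $x'$ among prototypes labeled $-y$. Call the $\kappa$ highest-scoring prototypes labeled $y$ at $x'$ the *winners*. Let $J$ be the set of parents of those winners whose score at $x'$ is at most $b+4w$.

Always $|J|\le k$. By Lemma A.4 below and Markov's inequality, with probability at least $1-3\eta$ both conclusions of Lemma A.2 hold and $|J|\le m$. We work on this event.

If $J$ is empty, set $\delta=0$. Otherwise apply Lemma A.3 to the training points with $b_i=B=4w$. In both cases, for large $C$,
$$|\delta|\le8w\sqrt{m_0/d}=8K\sqrt{32K/\eta}\;r_{\rm vote}<r\le s.$$
For a prototype $P$ with parent $X_i$,
$$v_P(x+\delta)-v_P(x')=\langle\delta,X_i\rangle+\langle\delta,P-X_i\rangle+\langle x-x',P\rangle.$$
The last two terms total at most $s^2+w/2\le w$ in absolute value. So scores with a parent in $J$ rise by at least $3w$, and all other scores change by at most $2w$.

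Every winner had score at least $b$, and those with a parent outside $J$ had score above $b+4w$. All winners therefore score above $b+2w$ at $x+\delta$. No prototype labeled $-y$ has a parent in $J$, so the $\kappa$-th highest score of that label is at most $b+2w$. Thus $f(x+\delta)=y$, and Lemma A.1 applies. $\square$

**Lemma A.4.** *Fix the sample, the edit and $U'$. Suppose that each label has at least $\kappa$ prototypes, that $(\Sigma^{1/2}X_i)$ is $(1,d)$-regular, and that $s\le\sqrt d/20$. Then the set $J$ above satisfies $\mathbb E_Z|J|\le32k\ell w/\sqrt d$.*

*Proof.* Write $Z=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian, and let $A_i=\Sigma^{1/2}X_i$. Regularity gives $|A_i|\ge0.89\sqrt d$ and $|\langle A_i,A_j\rangle|\le d/5$ for $j\ne i$. Call the prototypes with parent $X_i$ *family $i$*.

Fix $i$. Let $t=\langle\zeta,A_i\rangle/|A_i|$, and condition on the component of $\zeta$ orthogonal to $A_i$. All scores at $x'$ are then affine in the standard normal variable $t$. In family $i$, their slopes are at least $0.89\sqrt d-s$. In other families, they are at most $0.23\sqrt d+s$. These two bounds differ by at least $\sqrt d/2$. In particular, scores from different families almost surely do not tie.

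For $j$ at most $\kappa$ and at most the size of family $i$, let $v_{ij}$ be the $j$-th highest score in that family. Let $\tau_{ij}$ be the larger of:

- the $\kappa$-th highest score of the opposite label;
- the $(\kappa-j+1)$-th highest score of the same label outside family $i$, taken as $-\infty$ if it does not exist.

Let $E_{ij}$ be the event $v_{ij}>\tau_{ij}$. On this event, the corresponding prototype is preceded by at most $(j-1)+(\kappa-j)+(\kappa-1)=k-1$ others. So at most $k$ of these events occur together. Moreover, almost surely, $i\in J$ implies $0<v_{ij}-\tau_{ij}\le4w$ for some $j$.

Order statistics and maxima inherit slope bounds. Hence $v_{ij}-\tau_{ij}$ is continuous and increasing in $t$, with slope at least $\sqrt d/2$. Let $t_0$ be its zero. Then $E_{ij}=\{t>t_0\}$, and $0<v_{ij}-\tau_{ij}\le4w$ implies $t_0<t\le t_0+h$, where $h=8w/\sqrt d$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For any $a\ge0$,
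$$\Pr(t_0<t\le t_0+h)\le h\,\varphi(\max(t_0,0))\le h\big[(1+a)\bar\Phi(t_0)+\varphi(a)\big].$$
For $0\le t_0\le a$, the second step is the Mills ratio bound $\varphi(t_0)\le(1+t_0)\bar\Phi(t_0)$. For $t_0<0$ it follows from $\varphi(0)\le1/2$, and for $t_0>a$ from monotonicity of $\varphi$.

Choose $a=\sqrt2\,\ell$, so that $\varphi(a)\le k/(n\min(q,k))$. There are at most $n\min(q,k)$ pairs $(i,j)$. Removing the conditioning and summing over them gives
$$\mathbb E_Z|J|\le h\Big[(1+a)\sum_{i,j}\Pr(E_{ij})+k\Big]\le hk(2+\sqrt2\,\ell)\le4hk\ell.\qquad\square$$

*Proof. (Of Theorem 3.2)* We construct a point near $x$ at which the rule receives exactly the same input as at $x'$.

Set $m=2k+1$. The hypothesis gives $mM^2\le3d/C^2$. For large $C$, both conclusions of Lemma A.2 thus hold with probability at least $1-2\eta$. Let $T$ be the set of at most $2k$ training points that the rule sees at $x'$.

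Apply Lemma A.3 to $(X_1,\dots,X_n,x)$ twice, with $B=4w$. Both times prescribe
$$\langle\delta,X_i\rangle=\langle x'-x,X_i\rangle+3w\qquad(i\in T).$$
In addition, prescribe $\langle\delta,x\rangle=0$ the first time and $\langle\delta,x\rangle=4w$ the second time. For large $C$, every $\delta$ on the segment between the two solutions has $|\delta|\le8w\sqrt{3k/d}<r\le s$. It also satisfies
$$v_{X_i}(x+\delta)=v_{X_i}(x')+3w\ \ (i\in T),\qquad v_{X_i}(x+\delta)\le v_{X_i}(x')+\tfrac32w\ \ (i\notin T).$$

The quantity $|x+\delta|^2-|x'|^2$ is at most $w+s^2\le3w/2$ at the first endpoint, and at least $7w$ at the second. Choose $\delta$ on the segment where it equals $6w$. Then $|x+\delta-X_i|=|x'-X_i|$ for $i\in T$, and $|x+\delta-X_i|>|x'-X_i|$ for $i\notin T$. Hence $f(x+\delta)=f(x')$, and Lemma A.1 applies. $\square$

## B Proofs for the Upper Bounds in Section 4

*Proof. (Of Theorem 4.1)* We first split each score into a label-free part, a signal and the effect of the attack. We then treat the two rules in turn. In this proof, $\eta=\epsilon/10$ and $w=\epsilon W/16$. Constants $c>0$ depend only on $\epsilon$, and $C$ is chosen last.

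*The prototypes.* In option (b), each point qualifies with probability $\bar\Phi(\sqrt{\log n})$, which is at least $n^{-2/3}$ for large $n$. Since $N\le n^{1/4}$ and $n\ge2^C$, at least $N$ points qualify with probability at least $1-\eta$. Condition on this event.

In both options the prototypes are now i.i.d. of the form $(Y_iR_i,Z_i)$, where $Y_i$, $R_i$ and $Z_i\sim N(0,I_d)$ are independent. The law of $R_i$ is $N(s,1)$, conditioned on $[M,\infty)$ in option (b).

Put $L=\log(N/k)$. In option (a), $N/k=n/k\ge C$. In option (b), $N/k\ge n^{3\gamma/4}$ once $C\ge4/\gamma$. In both cases $L\ge c\ell^2$, and $L$ is as large as we wish when $C$ is large. Also $M\ge(96/\epsilon)\sqrt{\log N}$ in both cases, so
$$3r\sqrt{\log N}\le w/2.\tag{2}$$

With probability at least $1-\eta$, every $R_i\ge M/4$. This is automatic in option (b). In option (a), $s/2\ge M/4$ and $\Pr(\min_iR_i<s/2)\le ne^{-s^2/8}$.

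A $d\times j$ standard Gaussian matrix has norm above $\sqrt d+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [15]. Take $t=\sqrt d+2\sqrt{j\log N}$, and let $Z_I$ be the matrix with columns $Z_i$, $i\in I$. A union bound shows that, except with probability $e^{-d/2}\le\eta$,
$$\|Z_I\|_{\rm op}\le2\sqrt d+3\sqrt{|I|\log N}\qquad\text{for all }I\subseteq\{1,\dots,N\}.\tag{3}$$

*The scores.* By symmetry, let the test point $(u,z)$ have label $+1$. With probability at least $1-\eta$, we have $u\ge(1-\epsilon/2)s$ and $|z|^2\le2d$. Fix such a point. Its Bayes label is $+1$.

Consider any perturbation $(\delta_0,\delta)$ of norm at most $r$. After subtracting $|z|^2/2$, the score of prototype $i$ at the perturbed point is
$$G_i+Y_i(u+\delta_0)R_i+\langle\delta,Z_i\rangle,\qquad\text{where } G_i=-\tfrac12\big(R_i^2+|Z_i-z|^2\big).\tag{4}$$
When $R_i\ge M/4$, the signal satisfies $(u+\delta_0)R_i\ge2w$.

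The $G_i$ are i.i.d. and independent of the labels. Let $Q(t)=\Pr(G_1\ge t)$, and let $K_\pm(t)$ count the prototypes with label $\pm1$ and $G_i\ge t$. Lemma B.1 below shows that, with $\nu=\sqrt{L/d}/60$,
$$Q(t+h)\le e^{-\nu h}Q(t)\qquad\text{whenever }Q(t)\le e^{-L/2}\text{ and }h\ge0.\tag{5}$$

*The vote.* Choose $\tau$ with $Q(\tau)=k/N=e^{-L}$. Put $\beta=\min(\nu w,L/2)$ and $\bar\beta=\min(\beta,1)$, so that $\bar\beta\ge c\theta$. By (5),
$$\mathbb EK_+(\tau-w)\ge e^\beta k/2,\qquad \mathbb EK_-(\tau+w)\le e^{-\beta}k/2.$$
Both counts are binomial, and $e^{-\beta}(1+\bar\beta/4)\le1-\bar\beta/2$. Chebyshev's inequality therefore gives
$$K_+(\tau-w)>\frac k2+\frac{\bar\beta k}8,\qquad K_-(\tau+w)<\frac k2-\frac{\bar\beta k}8,\tag{6}$$
except with probability $40e^{-\beta}/(k\bar\beta^2)\le40/(k\beta^2)$. Now $k\beta^2\ge\min(c\,r_{\rm dist}^2,L^2/4)$ and $r_{\rm dist}\ge Cr\ge C$. So this probability is at most $\eta$ for large $C$.

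Given a perturbation, let $I=\{i:|\langle\delta,Z_i\rangle|>w\}$. By (2) and (3),
$$w\sqrt{|I|}\le2r\sqrt d+\tfrac w2\sqrt{|I|}.$$
Hence $|I|\le16r^2d/w^2$. This is at most $\bar\beta k/8$ when $r\le r_{\rm vote}/C$ and $C$ is large.

Outside $I$, a positive prototype with $G_i\ge\tau-w$ has score (4) at least $\tau$. A negative prototype outside $I$ with $G_i<\tau+w$ has score below $\tau$. By (6), more than $k/2$ positive prototypes and fewer than $k/2$ negative ones score at least $\tau$. The vote is therefore $+1$ for every perturbation.

*The mean rule.* This rule picks the label whose $k$ highest scores have the larger sum. Let $F_\pm$ be the sum of the $k$ largest $G_i$ with label $\pm1$.

Set $A=16/\eta$, and choose $\tau_1$ with $Q(\tau_1)=Ak/N$. For large $C$, this value is at most $e^{-L/2}$. By Chebyshev's inequality, both $K_+(\tau_1)$ and $K_-(\tau_1)$ are at least $k$, except with probability $\eta$. On that event,
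$$F_\pm=k\tau_1+\int_{\tau_1}^\infty\min(k,K_\pm(t))\,dt,\qquad\text{so}\qquad |F_+-F_-|\le\int_{\tau_1}^\infty|K_+(t)-K_-(t)|\,dt.$$
We have $\mathbb E|K_+(t)-K_-(t)|\le\sqrt{NQ(t)}$. By (5), the last integral has expectation at most $2\sqrt{Ak}/\nu\le120\sqrt{Akd}$. Since $w\sqrt{k/d}\ge\epsilon C/16$, Markov's inequality gives $|F_+-F_-|<2wk$ except with a further probability $\eta$.

For any perturbation and any set $I$ of size $k$, (2) and (3) give
$$\Big|\sum_{i\in I}\langle\delta,Z_i\rangle\Big|\le2r\sqrt{kd}+wk/2\le wk,$$
where the last step uses $r\le r_{\rm dist}/C$. By (4), the $k$ highest positive scores sum to at least $F_++wk$, and the $k$ highest negative scores sum to at most $F_--wk$. The rule therefore outputs $+1$ for every perturbation.

For either rule, the excluded events have total probability at most $6\eta<\epsilon$. $\square$

**Lemma B.1.** *Inequality (5) holds if $L\ge2$, $|z|^2\le2d$, $1\le s\le\sqrt d$ and $n\le e^d$.*

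*Proof.* Let $H=(R_1^2+|Z_1-z|^2)^{1/2}$, so that $G_1=-H^2/2$. The density of $(R_1,Z_1)$ is log-concave, and the condition $H^2/2+t\le0$ is jointly convex in $(R_1,Z_1,t)$. Marginals of log-concave functions are log-concave [16], so $\psi=-\log Q$ is convex. It is also nondecreasing, and $Q$ is continuous.

A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian [17]. Since $H$ is 1-Lipschitz in $(R_1,Z_1)$, Gaussian concentration gives
$$\Pr(H\ge\mathbb EH+a)\le e^{-a^2/2},\qquad\Pr(H\le\mathbb EH-a)\le e^{-a^2/2}\qquad(a\ge0).$$
The variable $R_1$ has mean between $0$ and $M+1\le3\sqrt d$, and variance at most one. Thus $\mathbb EH^2\le13d$ and $\mathbb EH+2\le6\sqrt d$.

Put $t_0=-(\mathbb EH+2)^2/2$. The first tail bound gives $\psi(t_0)\le1/2\le L/4$. Let $t_1=-h_1^2/2$, with $h_1\ge0$, be the least point where $\psi(t_1)=L/2$. The second tail bound gives $h_1\ge\mathbb EH-\sqrt L$. Hence
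$$0<t_1-t_0\le(\mathbb EH+2)(2+\sqrt L)\le15\sqrt{dL}.$$
The chord of $\psi$ over $[t_0,t_1]$ has slope at least $(L/4)/(15\sqrt{dL})=\nu$. By convexity, so does every chord to the right of $t_1$. This is (5). $\square$

*Proof. (Of Corollary 4.2)* Take $\epsilon=0.1$ and $r=s/2$. We have
$$\frac{r_{\rm dist}^2}{s^2}=\frac{kM^2}d,\qquad\frac{r_{\rm vote}^2}{s^2}=\frac{kM^2}d\min\Big(1,\frac{\ell sM}{\sqrt d}\Big).$$
By Theorems 3.1 and 3.2, applied to R-accuracy, success requires the relevant ratio to exceed a small absolute constant. By Theorem 4.1, a large absolute constant suffices whenever its side conditions hold.

For part 1, $\ell^2\le2\log n$ for every multiplicity, which gives the lower bounds. For the upper bounds, take $k$ to be an odd integer equal to a large constant multiple of the stated order, up to rounding. Rounding is harmless because $d/M^2\ge1/4$. Since $k=O(d^{3/2})$, a large $C_0$ ensures $n\ge(2k)^C$ and $\ell^2\ge(\log n)/2$. So option (b) applies.

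For part 2, only $n=O(d^{3/2})$ needs to be considered. For large $C_0$ we then have $s\ge C\sqrt{\log n}$ and $M\le2s$. For a pruning we may assume $k\le n$, and then $k\ell=k\sqrt{\log(en/k)}\le n$. The two ratios are thus at most $4ns^2/d$ and $(4ns^2/d)\min(1,2s^2/\sqrt d)$, which gives the lower bounds. For the upper bounds, take $k$ to be a large multiple of the stated order, take $n=\lceil Ck\rceil$, and use option (a). $\square$
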